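# A DOUBLY EXPONENTIAL THRESHOLD FOR SUPPORT POINT ITERATIONS THAT CONVERGE ONLY WEAKLY IN GAUSS-ALMOST EVERY DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Point Algorithm maximizes a linear functional over a closed convex set, and its iterates need not converge in norm. For bounded sets in $\ell_2$, we characterize the nonsummable parameter sequences for which norm convergence from a given starting point can fail for all functionals outside a Gauss null set. For the parameters $\exp\exp(n^\beta)$ with $\beta>0$, this is possible exactly when $\beta<1/2$. Whenever it is possible, it happens on a symmetric convex body arbitrarily close to the unit ball. Alternating projections between this body and Gauss-almost every supporting hyperplane, started at a given point of the body, also fail to converge in norm.

## 1. Introduction

In what follows, $X$ is a separable infinite-dimensional real Hilbert space with closed unit ball $B$. Let $C\subseteq X$ be nonempty, bounded, closed and convex, and let $f$ be a unit vector. By a *parameter sequence* we mean a sequence $\alpha=(\alpha_n)_{n\in\mathbb N}$ of strictly positive reals whose partial sums $t_n=\sum_{k<n}\alpha_k$ tend to $+\infty$. From a starting point $x_0\in C$, the *Support Point Algorithm* generates

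$$(\forall n\in\mathbb N)\quad x_{n+1}=P_C(x_n+\alpha_nf). \tag{1.1}$$

For arbitrary $f\ne0$, the algorithm *in direction* $f$ is the one for $f/\|f\|$.

Bauschke, Burke, Deutsch, Hundal and Vanderwerff [2] showed that (1.1) is a proximal point iteration which converges weakly to a maximizer of $\langle f,\cdot\rangle$ over $C$. They also recognized Hundal's alternating projections example [11] as an instance in which norm convergence fails. An earlier proximal point counterexample is due to Güler [10], who built on work of Baillon [1]. Hundal's construction has since been simplified [3, 13] and adapted to other algorithms [4, 8].

Each of these examples concerns one carefully chosen problem. What happens if $C$ is kept and the direction $f$ varies? In the sense of Baire category, failure is exceptional: the strongly exposing functionals of $C$ form a residual set [15], and for them every maximizing sequence converges in norm. This argument has no counterpart for measure. Recall that a Borel set is *Gauss null* [14], or equivalently Aronszajn null [9], if it is null for every nondegenerate Gaussian measure, centered or not. Matoušek and Matoušková [12] found an equivalent norm on $\ell_2$ whose points of Fréchet differentiability form a Gauss null set. By duality, the strongly exposing functionals of a convex body can form such a set. Their theorem supplies divergent maximizing sequences, but it does not say whether an algorithm will produce one.

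*We determine the parameter sequences for which (1.1) can fail to converge in norm in Gauss-almost every direction.*

The answer depends only on the set of *scales*

$$\mathcal S(\alpha)=\{k\in\mathbb N:(\exists n\in\mathbb N)\ 2^k\le t_n<2^{k+1}\}.$$

Call $\alpha$ *moderate* if, for some integer $K\ge2$,

$$\sum_{j\in\mathbb N}\frac1{1+\#\big(\mathcal S(\alpha)\cap[K^j,K^{j+1}[\big)}<+\infty. \tag{1.2}$$

Theorem 5.2 states that failure in Gauss-almost every direction occurs for some $C$ and $x_0$ if and only if $\alpha$ is moderate. Bounded parameter sequences are moderate, while $(\exp\exp(n^\beta))_{n\in\mathbb N}$ with $\beta>0$ is moderate precisely when $\beta<1/2$.

Section 2 collects estimates for the algorithm, and Section 3 treats parameters that are not moderate. The convex body is built in Section 4. The main results are in Section 5.

We write $P_C$ for the projector onto $C$, $N_C$ for its normal cone map, $\sigma_C(f)=\sup\langle f,C\rangle$, and $\operatorname{supp}(f,C)=\{x\in C:\langle f,x\rangle=\sigma_C(f)\}$. The set $\mathbb N$ includes $0$.

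## 2. Basic estimates for the Support Point Algorithm

In this section, $C$ is a nonempty closed convex set of diameter at most $D<+\infty$. For a sequence generated by (1.1), we always write

$$\Delta_n=\sigma_C(f)-\langle f,x_n\rangle,\qquad v_{n+1}=(x_{n+1}-x_n)/\alpha_n .$$

**Fact 2.1** ([2, Theorem 2.5 and its proof])**.** *The sequence $(x_n)$ converges weakly to a point of $\operatorname{supp}(f,C)$. For every $x^*\in\operatorname{supp}(f,C)$, the sequence $(\|x_n-x^*\|)$ is nonincreasing.*

Items (i) and (ii) below are standard proximal point estimates [7, 10]. We prove them for completeness.

**Proposition 2.2** (basic estimates)**.**

(i) *$f-v_{n+1}\in N_C(x_{n+1})$ and $\|v_{n+1}\|\le1$.*

(ii) *$\sum_n(t_{n+1}^2-t_n^2)\|v_{n+1}\|^2\le D^2$. For $n\ge1$, $\Delta_n\le D^2/(2t_n)$ and $\|v_n\|\le D/t_n$.*

(iii) *If $T_0<T_1<\cdots$ are powers of $2$ and $t_{n_i}\ge T_i$, then $\sum_iT_i\Delta_{n_i}\le D^2$.*

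(iv) *Let $\lambda_k$ be the sum of $\|x_{n+1}-x_n\|$ over all $n$ with $2^k\le t_{n+1}<2^{k+1}$. Then $\sum_k\lambda_k^2\le2D^2$. In particular, $x_{n+1}-x_n\to0$.*

*Proof.* (i): Use the characterization and the nonexpansiveness of $P_C$.

(ii): By (i), every $c\in C$ satisfies

$$\|x_{n+1}-c\|^2+\alpha_n^2\|v_{n+1}\|^2\le\|x_n-c\|^2+2\alpha_n\langle f,x_{n+1}-c\rangle .$$

Taking first $c\in\operatorname{supp}(f,C)$ and then $c=x_n$, we get

$$\sum_n\big(2\alpha_n\Delta_{n+1}+\alpha_n^2\|v_{n+1}\|^2\big)\le D^2,\qquad \alpha_n\|v_{n+1}\|^2\le\Delta_n-\Delta_{n+1}. \tag{2.1}$$

Thus $(\Delta_n)$ is nonincreasing and $2t_n\Delta_n\le D^2$. Summation by parts gives $\sum_nt_n\alpha_n\|v_{n+1}\|^2\le\sum_n\alpha_n\Delta_{n+1}$. Together with (2.1), this bounds the series in (ii). Monotonicity of $N_C$ yields $\langle v_n-v_{n+1},v_{n+1}\rangle\ge0$, so $(\|v_n\|)$ is nonincreasing. Hence $t_n^2\|v_n\|^2\le D^2$.

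(iii): The function equal to $\Delta_{n+1}$ on $]t_n,t_{n+1}]$ has integral at most $D^2/2$. It is at least $\Delta_{n_i}$ on $]T_i/2,T_i]$, and these intervals are disjoint.

(iv): Over the indices defining $\lambda_k$, we have $\sum\alpha_n/t_{n+1}\le2$. By Cauchy–Schwarz, $\lambda_k^2\le2\sum t_{n+1}\alpha_n\|v_{n+1}\|^2$. Now use $t_{n+1}\alpha_n\le t_{n+1}^2-t_n^2$ and (ii). $\square$

**Example 2.3** (moderate sequences)**.** (i) If $\sup_n\alpha_n\le b$, then $\mathcal S(\alpha)$ contains every $k\in\mathbb N$ with $2^k\ge b$. Hence $\alpha$ is moderate.

(ii) Let $\alpha_n=\exp\exp(n^\beta)$ with $\beta>0$. Since $\alpha_{n-1}\le t_n\le n\alpha_{n-1}$, we have $t_{n+1}/t_n\to+\infty$ and $\ln\log_2t_n=(n-1)^\beta-\ln\ln2+o(1)$. For any $K\ge2$ and large $j$, the cardinality in (1.2) is therefore the number of $n$ with $j\ln K\le\ln\log_2t_n<(j+1)\ln K$. This number is of exact order $j^{1/\beta-1}$ if $\beta<1$, and bounded if $\beta\ge1$. So $\alpha$ is moderate if and only if $\beta<1/2$.

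## 3. Norm convergence when the parameters are not moderate

If (1.2) fails for every $K$, the iterates must nearly stand still over some very long stretches of time. We choose a Gaussian direction for which this forces norm convergence.

**Theorem 3.1.** *Suppose the parameter sequence $\alpha$ is not moderate. Then there is a centered nondegenerate Gaussian random vector $\xi$ in $X$ with the following property. For every nonempty bounded closed convex set $C$, there is $h\in X$ such that, almost surely, the Support Point Algorithm in direction $\xi+h$ converges in norm from every starting point in $C$.*

*Proof.* For $K=2,3,\dots$ in turn, select finitely many intervals $[K^l,K^{l+1}[$, to the right of those already selected, whose terms in (1.2) add up to at least $1$. This gives intervals $I_j=[k_j,K_jk_j[$, $j\ge1$, with

$$2\le K_j\to+\infty,\qquad k_{j+1}\ge K_jk_j,\qquad \sum_j\frac1{1+\#(\mathcal S(\alpha)\cap I_j)}=+\infty .$$

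Set $\Lambda_j=2^{k_j}\ge2^j$ and $d_j=\lceil K_j/4\rceil$. Let $n_j$ be the last $n$ with $t_n<\Lambda_j$, and let $n_j'$ be the first $n$ with $t_n\ge\Lambda_j^{K_j}$.

**Claim 1:** Every sequence (1.1) in a bounded set satisfies $\liminf_j\|x_{n_j'}-x_{n_j}\|=0$.

We have $\|x_{n_j'-1}-x_{n_j}\|\le\sum_{k\in\mathcal S(\alpha)\cap I_j}\lambda_k$. By Cauchy–Schwarz and Proposition 2.2(iv),

$$\sum_j\frac{\|x_{n_j'-1}-x_{n_j}\|^2}{1+\#(\mathcal S(\alpha)\cap I_j)}<+\infty .$$

So the numerators have lower limit $0$. Also $x_{n_j'}-x_{n_j'-1}\to0$.

**Claim 2:** There are a centered nondegenerate Gaussian vector $\xi$ and Borel functions $\xi_j$ of $\xi$, taking at most $\Lambda_j^{5d_j}$ values, such that almost surely $\|\xi-\xi_j\|\le2\Lambda_j^{-2}$ for all large $j$.

Let $\xi$ have independent centered normal coordinates in an orthonormal basis $(e_l)_{l\ge1}$, with variances $2^{-l}\min(\{1\}\cup\{\Lambda_j^{-6}:d_j<l\})$. These are positive because $d_j\to+\infty$. Put $X_j=\operatorname{span}\{e_1,\dots,e_{d_j}\}$. Then $\mathbb E\operatorname{dist}(\xi,X_j)^2\le\Lambda_j^{-6}$. By Markov's inequality and Borel–Cantelli, almost surely $\operatorname{dist}(\xi,X_j)\le\Lambda_j^{-2}$ for large $j$.

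The ball $X_j\cap\Lambda_jB$ has a $\Lambda_j^{-2}$-net with at most $(3\Lambda_j^3)^{d_j}\le\Lambda_j^{5d_j}$ points. Let $\xi_j$ be the point of this net nearest to $\xi$, with ties broken in a fixed order. This verifies Claim 2.

Now fix $C\subseteq\rho B$, where $\rho>0$, and a dense sequence $(y_l)_{l\ge1}$ in $C$. Let $x_n(f,y)$ be the $n$th iterate in direction $f$ from $y$, with $x_n(0,y)=y$. Nonexpansiveness of $P_C$ gives, for $f\ne0$,

$$\|x_n(f,y)-x_n(f',y')\|\le\|y-y'\|+2t_n\|f-f'\|/\|f\|. \tag{3.1}$$

Set $\tau_j=\Lambda_j^{-3d_j-4}$ and $s_j=\tau_j\Lambda_j^{-3}$. Since $K_j-3d_j\to+\infty$,

$$s_j\Lambda_{j+1}\ge s_j\Lambda_j^{K_j}\to+\infty. \tag{3.2}$$

Define

$$\Gamma_j(f,u)=\frac{\sigma_C(f+s_ju)+\sigma_C(f-s_ju)-2\sigma_C(f)}{s_j}\ge0 .$$

**Claim 3:** There are nonrandom vectors $h_1=0,h_2,\dots$ with $\|h_{j+1}-h_j\|\le\Lambda_j^{-2}$ such that the random vectors $u_{j,l}=x_{n_j}(\xi_j+h_j,y_l)$ satisfy

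$$\mathbb E\sum_{l\le j}\Gamma_j(\xi+h_{j+1},u_{j,l})\le2\rho^3\Lambda_j^{-2}.$$

Suppose $h_j$ has been chosen. The possible values of $u_{j,1},\dots,u_{j,j}$ span a space $E$ of dimension at most $\Lambda_j^{5d_j+1}$. Let $\zeta$ be $\tau_j$ times a standard Gaussian vector of $E$, independent of $\xi$. Then $\mathbb E\|\zeta\|^2\le\Lambda_j^{-6}$.

The convolution of a $\rho$-Lipschitz function on $\mathbb R$ with the normal density of variance $\tau_j^2$ has second derivative bounded by $\rho/\tau_j$. Apply this to $\sigma_C$ on lines parallel to $u$. For $f\in X$ and $u\in E\cap\rho B$, we obtain

$$\mathbb E\,\Gamma_j(f+\zeta,u)\le\rho^3s_j/\tau_j=\rho^3\Lambda_j^{-3}.$$

By Fubini's theorem, the function

$$\zeta\mapsto\Lambda_j^6\|\zeta\|^2+\rho^{-3}\Lambda_j^2\,\mathbb E_\xi\sum_{l\le j}\Gamma_j(\xi+h_j+\zeta,u_{j,l})$$

has mean at most $2$. Pick a value of $\zeta$ at which it is at most $2$, and put $h_{j+1}=h_j+\zeta$.

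**Claim 4:** The vector $h=\lim_jh_j$ has the required property.

We have $\|h-h_j\|\le2\Lambda_j^{-2}$, and $\Gamma_j(\cdot,u)$ is $(4\rho/s_j)$-Lipschitz. By Claims 2 and 3 and by (3.2), the vector $f=\xi+h$ almost surely satisfies

$$f\ne0,\qquad \|f-\xi_j-h_j\|\le4\Lambda_j^{-2}\ \text{ for large }j,\qquad(\forall l)\ \ \Gamma_j(f,u_{j,l})\to0 .$$

Fix such an outcome and an index $l$. Write $x_n=x_n(f,y_l)$ and $u_j=u_{j,l}$, and let $x^*$ be the weak limit of $(x_n)$. By (3.1), $u_j-x_{n_j}\to0$. Add the inequalities

$$\sigma_C(f+s_ju_j)\ge\langle f+s_ju_j,x_{n_j'}\rangle,\qquad \sigma_C(f-s_ju_j)\ge\langle f-s_ju_j,x^*\rangle .$$

In view of Proposition 2.2(ii) and (3.2), the result is

$$\langle u_j,x_{n_j'}-x^*\rangle\le\Gamma_j(f,u_j)+\|f\|\Delta_{n_j'}/s_j\to0 .$$

By Claim 1, $u_j-x_{n_j'}\to0$ along a subsequence. Since $\langle x^*,x_{n_j'}-x^*\rangle\to0$, we get $\|x_{n_j'}-x^*\|\to0$ along that subsequence. Fact 2.1 now gives $x_n\to x^*$. Finally, (3.1) extends the Cauchy property from the starting points $y_l$ to all starting points. $\square$

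## 4. Description of the convex body

The construction borrows two ideas. A chain of quarter circles with decreasing heights underlies Hundal's cone [11]; see also [1]. Attaching mutually orthogonal directions to many points of a finite-dimensional space, so that a given vector is small in most of those directions, comes from the constructions of highly nonsmooth norms in [12] and [5, Chapter 6]. We place a chain over almost every point of a finite-dimensional sphere, and we let nearby points share the beginning of their chains.

Fix $\varepsilon\in\,]0,1[$, an integer $K\ge8$, and a set $\mathcal T\subseteq\mathbb N$ such that

$$\sum_j\frac1{1+N_j}<+\infty,\qquad\text{where }N_j=\#\big(\mathcal T\cap[K^j,K^{j+1}[\big).$$

Put $L_j=2^{K^j}$, $a=3K^3$, $d=2a+2$, and $\delta_j=1/L_{j-2}$ for $j\ge2$. Then

$$\delta_j^a=L_{j+1}^{-3},\qquad \delta_j^{-4}\le\delta_{j+1}^{-4}\le L_j^{1/2}. \tag{4.1}$$

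For $m\ge1$, let $\varepsilon_m=2^{-m-1}\varepsilon$. Choose $j_m>m$ so large that $N_j\ge1$ for $j\ge j_m$ and

$$L_{j_m}^{1/2}\ge4\varepsilon_m^{-3},\qquad\sum_{j\ge j_m}\pi^2/N_j\le\varepsilon_m^4. \tag{4.2}$$

**The chains.** The following objects depend on $m$, which we omit from their notation. Let $T_0<T_1<\cdots$ enumerate $\{2^k:k\in\mathcal T,\ k\ge K^{j_m}\}$, and define $j(i)$ by $L_{j(i)}\le T_i<L_{j(i)+1}$. Let $(\omega_j)_{j\ge j_m}$ be an orthonormal basis of an auxiliary Hilbert space. If $j=j(i)$ and exactly $l$ indices $k<i$ have $j(k)=j$, set

$$\theta_i=\frac{\pi}{2N_j},\qquad w_i=\cos(l\theta_i)\,\omega_j+\sin(l\theta_i)\,\omega_{j+1},\qquad\eta_i=\varepsilon_m^{-2}\sum_{k\ge i}\frac{\theta_k^2}{T_k}.$$

Thus $w_0=\omega_{j_m}$, and $w_{i+1}$ is $w_i$ rotated through $\theta_i$ in the plane of $\omega_j$ and $\omega_{j+1}$. Every $\omega_j$ occurs among the $w_i$, and $\|w_i-w_0\|\le\sqrt2$.

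**Lemma 4.1** (heights and angles)**.**

(i) *The sequence $(\eta_i)$ decreases to $0$, $\ \sum_iT_i\eta_i\le\varepsilon_m^2/2$, and $\eta_i\ge\delta_{j(i)}^a$.*

(ii) *$\langle w_k,w_i-w_{i+1}\rangle\le\varepsilon_m^2T_i\eta_k$ for all $i,k\in\mathbb N$.*

*Proof.* (i): By (4.2), $\sum_k\theta_k^2\le\varepsilon_m^4/4$. Since $\sum_{i\le k}T_i\le2T_k$, the first two assertions follow. With $j=j(i)$, we have $\eta_i\ge N_j^{-2}L_{j+1}^{-1}\ge L_{j+1}^{-3}=\delta_j^a$.

(ii): Let $j=j(i)$. If $k>i$, then either $w_k$ lies on the same quarter circle at or beyond $w_{i+1}$, or $\langle w_k,\omega_j\rangle=0\le\langle w_k,\omega_{j+1}\rangle$. In both cases the left side is nonpositive. If $k\le i$, Cauchy–Schwarz gives

$$2\langle w_k,w_i-w_{i+1}\rangle\le\|w_k-w_{i+1}\|^2\le\Big(\sum_{l=k}^i\theta_l\Big)^2\le\Big(\sum_{l\le i}T_l\Big)\sum_{l\ge k}\frac{\theta_l^2}{T_l}\le2\varepsilon_m^2T_i\eta_k.\qquad\square$$

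**The body.** Let $U=\mathbb R^d$. A *cube of level* $j$ is a set $Q=\delta_j(\nu+\,]0,1[^d)$ with $\nu\in\mathbb Z^d$. Its center is denoted by $o_Q$. Let $\Omega$ be the set of unit vectors of $U$ with no dyadic rational coordinate. Each $q\in\Omega$ lies in exactly one cube $Q_j(q)$ of level $j$, and $Q_{j+1}(q)\subseteq Q_j(q)$.

Let $Y_m$ have an orthonormal basis $(e_{m,Q})$ indexed by the cubes of levels $j\ge j_m$ on which the first coordinate is positive. For the remaining cubes of these levels, set $e_{m,Q}=-e_{m,-Q}$. Identify

$$X=U\oplus Y_1\oplus Y_2\oplus\cdots .$$

For $q\in\Omega$, let $J_q$ be the linear isometry with $J_q\omega_j=e_{m,Q_j(q)}$. Define

$$c(q,i)=(1-\eta_i)q+J_q(w_i-w_0),\qquad C_m=\overline{\operatorname{conv}}\{c(q,i):q\in\Omega,\ i\in\mathbb N\},$$

and

$$C=B+\sum_{m\ge1}\varepsilon_mC_m. \tag{4.3}$$

Each $C_m$ lies in $2B\cap(U\oplus Y_m)$ and is symmetric, because $c(-q,i)=-c(q,i)$. The set $C$ is a continuous image of $B\times\prod_mC_m$ for the weak topologies, so it is weakly compact. Hence $C$ is closed, convex and symmetric, and $B\subseteq C\subseteq(1+\varepsilon)B$.

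**Typical directions.** For $p\in\Omega$ and $y\in X$, let

$$|y|_{m,p}^2=\sum_Q\frac{\langle y,e_{m,Q}\rangle^2}{\|p-o_Q\|^{2a}}\in[0,+\infty],$$

where $Q$ runs through all cubes of levels $j\ge j_m$. The set $V_p=\{y\in X:\lim_m|y|_{m,p}=0\}$ is a linear subspace.

**Definition 4.2** (typical directions)**.** Let $x_0\in C$. A vector $f$ is *typical for* $x_0$ if $P_Uf=\kappa p$ with $\kappa>0$ and $p\in\Omega$, both $f$ and $x_0$ belong to $V_p$, and for all large $j$,

$$(\forall q\in U)\quad\|q-p\|<\delta_j^2\ \Rightarrow\ q\in Q_j(p). \tag{4.4}$$

This property is unchanged when $f$ is multiplied by a positive number.

**Proposition 4.3.** *For every $x_0\in C$, the vectors that are not typical for $x_0$ form a Gauss null set.*

*Proof.* The set in question is Borel. Let $\mu$ be the uniform probability on the unit sphere of $U$. Under $\mu$, each coordinate has a bounded density. Thus $\mu(\Omega)=1$, and (4.4) fails with probability $O(\delta_j)$. By Borel–Cantelli, $\mu$-almost every $p$ satisfies (4.4) for all large $j$.

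Balls of radius $r$ have $\mu$-measure $O(r^{d-1})$, and $2a<d-1$. Hence $\sup_{o\in U}\int\|p-o\|^{-2a}\,d\mu(p)<+\infty$. For every fixed $y\in X$, it follows that $\int\sum_m|y|_{m,p}^2\,d\mu(p)<+\infty$. Therefore

$$y\in V_p\quad\text{for $\mu$-almost every }p. \tag{4.5}$$

Let $F$ be any nondegenerate Gaussian vector in $X$. Then $u=P_UF$ has a density on $U$, so the law of $p=u/\|u\|$ is absolutely continuous with respect to $\mu$. Gaussian regression gives $F=Au+F'$, where $A:U\to X$ is linear and $F'$ is independent of $u$. By (4.5), almost surely $V_p$ contains $x_0$ and a fixed basis of $A(U)$. By (4.5) and Fubini's theorem, it almost surely contains $F'$. Thus $F\in V_p$ almost surely. $\square$

For the next two lemmas, let $f$ be a unit vector typical for $x_0$, with $P_Uf=\kappa p$. For each $m$, write

$$G(s)=\sigma_{C_m}(f)-\langle f,s\rangle,\qquad c_i=c(p,i),\qquad\Pi=P_{Y_m},$$

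and let $R$ be the projector onto $\overline{\operatorname{span}}\{e_{m,Q}:Q\subseteq Q_{j_m}(p)\}$. We only consider $m$ so large that (4.4) holds for all $j\ge j_m$.

**Lemma 4.4** (values at the generators)**.** *If $m$ is large enough, then for all $q\in\Omega$ and $k\in\mathbb N$,*

$$\tfrac\kappa8\big(\eta_k+\|q-p\|^2\big)\le G(c(q,k))\le2\big(\eta_k+\|q-p\|^2\big).$$

*Proof.* Put $r=\|q-p\|\le2$ and $\gamma_m=(2\sqrt d)^a|f|_{m,p}$, so that $\gamma_m\to0$. For $j\ge j_m$,

$$|\langle f,J_q\omega_j\rangle|\le|f|_{m,p}(r+\sqrt d\,\delta_j)^a\le\gamma_m(r^a+\delta_j^a).$$

By Lemma 4.1(i), $|\langle f,J_qw_k\rangle|\le2\gamma_m(r^a+\eta_k)$.

If $r<\delta_{j_m}^2$, then $J_qw_0=J_pw_0$ by (4.4). Otherwise $\delta_{j_m}^a\le r^2$. In either case,

$$|\langle f,J_qw_0-J_pw_0\rangle|\le\gamma_m(r^a+2r^2).$$

Consequently, $\langle f,p-J_pw_0-c(q,k)\rangle$ differs by at most $2^{a+2}\gamma_m(\eta_k+r^2)$ from

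$$\langle f,p-(1-\eta_k)q\rangle=\kappa\big(\eta_k+(1-\eta_k)r^2/2\big).$$

Since $\eta_k\le1/2$ and $\kappa\le1$, the last quantity lies between $\frac\kappa4(\eta_k+r^2)$ and $\eta_k+r^2$. So, once $2^{a+2}\gamma_m\le\kappa/8$, the asserted bounds hold for $\langle f,p-J_pw_0-c(q,k)\rangle$. In particular, this quantity is always positive, and it tends to $0$ for $q=p$ as $k\to+\infty$. Hence $\sigma_{C_m}(f)=\langle f,p-J_pw_0\rangle$, and the lemma follows. $\square$

**Lemma 4.5** (geometry of $C_m$)**.** *If $m$ is large enough, then for all $s\in C_m$ and $i\in\mathbb N$:*

(i) $\|P_Us-p\|^2\le16\kappa^{-1}G(s)$;

(ii) $\|(\Pi-R)s\|^2\le16\kappa^{-1}L_{j_m}^{1/2}G(s)$;

(iii) $\|\Pi(s-c_{i+1})\|^2-\|\Pi(s-c_i)\|^2\le16\kappa^{-1}\varepsilon_m^2T_iG(s)$;

(iv) $\operatorname{dist}(s-Rs,C_m)\le\eta_0$.

*Proof.* All left sides are continuous and convex in $s$ (the one in (iii) is affine). All right sides are continuous and affine. It therefore suffices to treat $s=c(q,k)$. Put $r=\|q-p\|$. By Lemma 4.4, $2(\eta_k+r^2)\le16\kappa^{-1}G(s)$.

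(i): The left side is at most $2\eta_k^2+2r^2$.

(ii): If $r<\delta_{j_m}^2$, the left side vanishes by (4.4). Otherwise, by (4.1), it is at most $2\le2r^2L_{j_m}^{1/2}$.

(iii): Let $j=j(i)$. The left side equals

$$2\langle\Pi s+J_pw_0,\,J_p(w_i-w_{i+1})\rangle .$$

If $r<\delta_{j+1}^2$, then $J_q$ and $J_p$ agree on $\omega_{j_m},\dots,\omega_{j+1}$. The expression then equals $2\langle w_k,w_i-w_{i+1}\rangle$, which is at most $2\varepsilon_m^2T_i\eta_k$ by Lemma 4.1(ii). Otherwise, by (4.1), (4.2) and $T_i\ge L_j$, the left side is at most

$$\|\Pi(s-c_{i+1})\|^2\le8\le8r^2L_j^{1/2}\le2\varepsilon_m^2T_ir^2 .$$

(iv): If neither $q$ nor $-q$ lies in $Q_{j_m}(p)$, then $Rs=0$. Otherwise $s-Rs=(1-\eta_k)q$, which is within $\eta_0$ of $c(q,0)=(1-\eta_0)q$. $\square$

## 5. Failure of norm convergence in almost every direction

**Theorem 5.1.** *Let $C$ be the body (4.3), let $x_0\in C$, and let $f$ be a unit vector typical for $x_0$. Then there is $m_0$ with the following property. If $m\ge m_0$ and $\alpha$ is any parameter sequence with $\mathcal S(\alpha)\supseteq\mathcal T\cap[K^{j_m},+\infty[$, then the sequence (1.1) satisfies*

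$$(\forall n\in\mathbb N)\quad\operatorname{dist}\big(x_n,\operatorname{supp}(f,C)\big)\ge\varepsilon_m/5 .$$

*In particular, it converges weakly but not in norm.*

*Proof.* Take $m$ so large that Lemmas 4.4 and 4.5 apply and that $|f|_{m,p}\le1$ and $|x_0|_{m,p}\le1$. The letter $M$ denotes constants that depend only on $\kappa$ and $d$, and not on $m$ or $\alpha$. We use Proposition 2.2 with $D=4$. By hypothesis, there are indices $1\le n_0<n_1<\cdots$ with $T_i\le t_{n_i}<2T_i$. By (4.2),

$$T_0^{-1/2}\le L_{j_m}^{-1/2}\le\varepsilon_m^3. \tag{5.1}$$

Decompose $x_n$ according to (4.3). Let $b_n\in B$ and $s_n\in C_m$ be its components in $B$ and $C_m$. Replacing $b_n$ by $f$, or $s_n$ by another point of $C_m$, gives another point of $C$. Hence, for $n\ge1$,

$$f-v_n\in N_{C_m}(s_n),\qquad\varepsilon_mG(s_n)\le\Delta_n\le8/t_n, \tag{5.2}$$

and $\|b_n-f\|^2\le2(1-\langle f,b_n\rangle)\le16/t_n$. Set $z_n=\varepsilon_m^{-1}\Pi(x_n-f)$. Then

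$$z_n=\Pi s_n+r_n,\qquad\text{where }\|r_n\|\le4\varepsilon_m^{-1}t_n^{-1/2}. \tag{5.3}$$

We shall show that $z_{n_i}$ stays close to $\Pi c_i=J_p(w_i-w_0)$. Note that $\Pi c_0=0$.

**Claim 1:** $\|z_{n_0}\|^2\le M\varepsilon_m$.

Lemma 4.5(ii) and (5.1)–(5.3) give

$$\|(\Pi-R)z_{n_0}\|^2\le M\varepsilon_m^{-1}L_{j_m}^{1/2}T_0^{-1}+M\varepsilon_m^{-2}T_0^{-1}\le M\varepsilon_m .$$

It remains to bound $Rz_{n_0}$. The map $I-R$ sends $B$ into $B$ and fixes $C_l$ pointwise for $l\ne m$. By Lemma 4.5(iv), $x_{n+1}-Rx_{n+1}$ is therefore within $\varepsilon_m\eta_0$ of $C$. The vector $f-v_{n+1}\in N_C(x_{n+1})$ has norm at most $2$, so

$$\langle v_{n+1},Rx_{n+1}\rangle\le\langle f,Rx_{n+1}\rangle+2\varepsilon_m\eta_0\le2\|Rf\|+2\varepsilon_m\eta_0 .$$

Summing $\|Rx_{n+1}\|^2-\|Rx_n\|^2\le2\alpha_n\langle v_{n+1},Rx_{n+1}\rangle$ over $n<n_0$, we obtain

$$\|Rx_{n_0}\|^2\le\|Rx_0\|^2+8T_0\big(\|Rf\|+\varepsilon_m\eta_0\big).$$

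By the definition of $|\cdot|_{m,p}$, by (4.1), and because $T_0<L_{j_m+1}$, both $\|Rf\|$ and $\|Rx_0\|$ are at most $(\sqrt d\,\delta_{j_m})^a\le MT_0^{-3}$. Also $T_0\eta_0\le\varepsilon_m^2$ by Lemma 4.1(i). Thus $\|Rx_{n_0}\|^2+\|Rf\|^2\le M\varepsilon_m^3$, and so $\|Rz_{n_0}\|^2\le M\varepsilon_m$.

**Claim 2:** For all $i,n\in\mathbb N$,

$$\|z_{n+1}-\Pi c_i\|^2-\|z_n-\Pi c_i\|^2\le6\varepsilon_m^{-1}\alpha_n\eta_i+M\varepsilon_m^{-2}\alpha_nt_{n+1}^{-3/2}.$$

The left side is at most $2\varepsilon_m^{-1}\alpha_n\langle v_{n+1},z_{n+1}-\Pi c_i\rangle$. Since $C_m\subseteq U\oplus Y_m$,

$$z_{n+1}-\Pi c_i=(s_{n+1}-c_i)-\eta_ip+(p-P_Us_{n+1}+r_{n+1}).$$

We pair each of the three terms with $v_{n+1}$. By (5.2) and Lemma 4.4, the first gives

$$\langle v_{n+1},s_{n+1}-c_i\rangle\le\langle f,s_{n+1}-c_i\rangle\le G(c_i)\le2\eta_i .$$

The second gives at most $\eta_i$, because $\|v_{n+1}\|\le1$. The third has norm at most $M\varepsilon_m^{-1}t_{n+1}^{-1/2}$ by Lemma 4.5(i), (5.2) and (5.3), while $\|v_{n+1}\|\le4/t_{n+1}$.

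**Claim 3:** For all $i\in\mathbb N$,

$$\|z_{n_i}-\Pi c_{i+1}\|^2-\|z_{n_i}-\Pi c_i\|^2\le M\varepsilon_mT_i\Delta_{n_i}+M\varepsilon_m^{-1}T_i^{-1/2}.$$

The left side is that of Lemma 4.5(iii) at $s=s_{n_i}$, plus $2\langle r_{n_i},\Pi(c_i-c_{i+1})\rangle$. Apply (5.2) and (5.3).

**Claim 4:** $\sup_i\|z_{n_i}-\Pi c_i\|^2\le M\varepsilon_m$.

To pass from $i$ to $i+1$, use Claim 3, and then Claim 2 with $c_{i+1}$ for $n_i\le n<n_{i+1}$. Together with Claim 1, this bounds the supremum by

$$M\Big(\varepsilon_m+\varepsilon_m\sum_iT_i\Delta_{n_i}+\varepsilon_m^{-1}\sum_iT_i^{-1/2}+\varepsilon_m^{-1}\sum_iT_i\eta_i+\varepsilon_m^{-2}\sum_{n\ge n_0}\alpha_nt_{n+1}^{-3/2}\Big).$$

The first series is at most $16$, by Proposition 2.2(iii). The second is at most $4T_0^{-1/2}$. The third is at most $\varepsilon_m^2$, by Lemma 4.1(i). The fourth is at most $\int_{T_0}^\infty t^{-3/2}\,dt=2T_0^{-1/2}$. Now (5.1) gives Claim 4.

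Choose $m_0$ so that, for $m\ge m_0$, the initial requirements on $m$ hold and the bound in Claim 4 is at most $1/4$. Let $n\in\mathbb N$ and $x^*\in\operatorname{supp}(f,C)$. Pick $i,k$ with $n_i,n_k\ge n$ and $w_i\perp w_k$. Then $\|\Pi c_i-\Pi c_k\|=\sqrt2$, and Fact 2.1 yields

$$2\|x_n-x^*\|\ge\|x_{n_i}-x_{n_k}\|\ge\varepsilon_m\|z_{n_i}-z_{n_k}\|\ge(\sqrt2-1)\varepsilon_m\ge\tfrac25\varepsilon_m.\qquad\square$$

Let $\mathcal G(C,x_0,\alpha)$ be the set of directions $f\ne0$ in which the Support Point Algorithm converges in norm. It is a Borel set, since each iterate is continuous in $f$.

**Theorem 5.2** (main result)**.** *For a sequence $\alpha$ of strictly positive reals with $\sum_n\alpha_n=+\infty$, the following are equivalent.*

(i) *$\alpha$ is moderate.*

(ii) *For every $\varepsilon>0$, there is a symmetric closed convex set $C$ with $B\subseteq C\subseteq(1+\varepsilon)B$ such that $\mathcal G(C,x_0,\alpha)$ is Gauss null for every $x_0\in C$.*

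(iii) *There are a bounded closed convex set $C$ and a point $x_0\in C$ such that $\mathcal G(C,x_0,\alpha)$ is Gauss null.*

*For $\alpha_n=\exp\exp(n^\beta)$ with $\beta>0$, these statements hold if and only if $\beta<1/2$.*

*Proof.* (i)$\Rightarrow$(ii): We may assume $\varepsilon<1$. Condition (1.2) persists when $K$ is replaced by $K^3$, so we may also assume $K\ge8$. Carry out the construction of Section 4 with $\mathcal T=\mathcal S(\alpha)$, and apply Proposition 4.3 and Theorem 5.1.

The implication (ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(i) follows from Theorem 3.1. The last assertion is Example 2.3(ii). $\square$

On the body (4.3), no choice of bounded parameters helps in a typical direction, even if it is made with knowledge of $f$. Through the link with alternating projections found in [2], this gives Hundal's phenomenon at almost every supporting hyperplane.

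**Corollary 5.3.** *Let $C$ be the body (4.3) and let $x_0\in C$. For all $f$ outside a Gauss null set, the following hold.*

(i) *For every $b>0$ there is $\delta>0$ such that every sequence (1.1) in direction $f$ from $x_0$, with parameters in $]0,b]$ (summable or not), stays at distance at least $\delta$ from $\operatorname{supp}(f,C)$.*

(ii) *With $H=\{x\in X:\langle f,x\rangle=\sigma_C(f)\}$, the sequence $\big((P_CP_H)^nx_0\big)_{n\in\mathbb N}$ converges weakly but not in norm.*

*Proof.* By Proposition 4.3, it suffices to consider a unit vector $f$ typical for $x_0$.

(i): In Theorem 5.1, choose $m\ge m_0$ with $L_{j_m}\ge b$. By Example 2.3(i), $\delta=\varepsilon_m/5$ works for all nonsummable sequences in $]0,b]$. It also works for summable ones, because $x_n$ depends only on the first $n$ parameters.

(ii): For $y\in C\smallsetminus H$, we have $P_Hy=y+\gamma f$ with $\gamma\in\,]0,4]$. By induction and (i) with $b=4$, the sequence is of the form (1.1) and stays at distance at least $\delta$ from $C\cap H=\operatorname{supp}(f,C)$. By Bregman's theorem [6], alternating projections between two intersecting closed convex sets converge weakly to a common point. Here the convergence cannot be in norm. $\square$

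**Remark 5.4.** The null set must depend on $x_0$, since an iteration started at a support point is constant. Moreover, by Šmulian's criterion [15], $\mathcal G(C,x_0,\alpha)$ contains every nonzero point of Fréchet differentiability of $\sigma_C$. Thus Theorem 5.2(ii) contains the Matoušek–Matoušková theorem [12]. Theorem 3.1, applied to the same body, shows that the absence of Fréchet differentiability does not by itself prevent norm convergence.

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), 369–376.

[2] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, and J. D. Vanderwerff, *A new proximal point iteration that converges weakly but not in norm*, Proc. Amer. Math. Soc., 133 (2005), 1829–1835.

[3] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

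[4] H. H. Bauschke and T. T. Tung, *FISTA converges only weakly*, arXiv:2612.10287, 2026.

[5] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

[6] L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Soviet Math. Dokl., 6 (1965), 688–692.

[7] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), 329–345.

[8] M. N. Bùi, H. Luo, and X. Wang, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

[9] M. Csörnyei, *Aronszajn null and Gaussian null sets coincide*, Israel J. Math., 111 (1999), 191–201.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), 403–419.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), 35–61.

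[12] J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math., 112 (1999), 1–27.

[13] E. Matoušková and S. Reich, *The Hundal example revisited*, J. Nonlinear Convex Anal., 4 (2003), 411–427.

[14] R. R. Phelps, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77 (1978), 523–531.

[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, second edition, Springer-Verlag, Berlin, 1993.
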